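# The Limit Path of the Binary Hierarchical Relative Reward Strength Algorithm and Its Loss in Random Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—The hierarchical relative reward strength algorithm of Baba and Mogami stores the latest reward of each path and passes maxima up the tree. We determine what it learns with two actions per automaton and decreasing step sizes. In stationary and quasi-periodic environments, barring ties, it converges to the path that always enters the subtree of larger expected maximum reward. Contrary to the published convergence theorem, this path need not be optimal. Suppose that the $n$ mean rewards are independent and uniform on an interval of length $w$, with bounded additive noise of scale $\sigma\le w$ and bounded density. Then the limit is optimal with probability of order $\min\{1,w/(n\sigma)\}$, and its expected loss is of order $\sigma$ for all large $n$. If the last $m$ rewards of each path are averaged, the threshold for success in the stationary case is $m\asymp(n\sigma/w)^2$. We also find the exact law of the limit for binary rewards with uniform means, and give a backup rule that restores the published theorem for binary hierarchies.

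**Index Terms**—Hierarchical structure learning automata (HSLA), Littlewood–Offord inequality, maximization bias, relative reward strength algorithm.

## I. INTRODUCTION

Hierarchies of learning automata were introduced by Thathachar and Ramakrishnan [2] to handle large sets of actions. Hierarchical estimator and pursuit schemes [3]–[5] obtain their optimality properties by averaging all past rewards of each action. Simha and Kurose [6] proposed a single automaton that keeps only the most recent reward of each action, which is attractive when the environment changes. Baba and Mogami [1] extended it to a hierarchy in which each subtree is represented by the largest reward stored in it. They later treated multiteacher environments [7].

Theorem 1 of [1] asserts convergence to the optimal path. Its proof exchanges an expectation and a maximum, in (13) and (14) of that paper. The resulting bias is well known in other settings. Aven [8] and van Hasselt [9] bounded it, and Kleinberg and Raghu [10] studied how choosing a team by its expected maximum differs from choosing good individuals. These results do not say where a hierarchy ends when every level makes such a choice.

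We ask the following question. If the mean rewards are drawn at random, as they are for all but two paths in the experiment of [1], how good is the path that the hierarchy learns, and how does this depend on the depth? One might expect a deeper hierarchy to approach the best possible reward, since it contains better paths and samples each of them infinitely often.

For uniformly distributed means and additive noise of bounded density, we show that it does not. While a subtree contains many paths within the noise level of the best, the next choice is almost a fair coin toss for every individual path, including the best one. Only a bounded number of levels are informative. We turn this observation into upper and lower bounds that match up to constants. To our knowledge, neither the limit path nor its quality has been determined before.

Section II gives the model, and Section III identifies the limit. Section IV contains the main theorem. Section V solves a P-model (binary reward) case exactly, and Section VI considers other backup rules. Throughout, the hierarchy is binary and the step sizes are nonincreasing.

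## II. THE HIERARCHY AND ITS ENVIRONMENT

### A. Learning Algorithm

The hierarchy has $N$ levels and $n=2^N$ paths. An automaton $z$ has children $z1$ and $z2$, and chooses $z1$ with probability $p_z(t)$, initially $1/2$. Let $S(z)$ be the set of paths through $z$. Rewards lie in a bounded interval, which we may take to be $[0,1]$.

At time $t$, a path is chosen from the top down and receives a reward. Let $u_i(t)$ be the average of the $m$ most recent rewards of path $i$, including the one just received. Initial stored values are arbitrary. The algorithm of [1] has $m=1$. Put
$$v_z(t)=\max_{i\in S(z)}u_i(t),\qquad D_z(t)=v_{z1}(t)-v_{z2}(t).\tag{1}$$
Let $I_z(t)$ indicate that the chosen path passes through $z$. With two actions, the update of [1] is
$$p_z(t+1)=p_z(t)+\tfrac12\lambda(t)I_z(t)D_z(t).\tag{2}$$
The step is cancelled if it would leave $(q_{\min},q_{\max})$, where $0<q_{\min}<1/2$ and $q_{\max}=1-q_{\min}$. The step sizes are positive and nonincreasing, with $\sum\lambda(t)=\infty$ and $\sum\lambda(t)^2<\infty$.

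We say that the hierarchy *converges to a path* if each automaton on it gives the corresponding action limiting probability $q_{\max}$.

### B. Environments

We associate a random variable $X_i$ with path $i$ in two kinds of environment.

1) *Stationary.* Each reward of path $i$ is drawn from a fixed law, independently of the past. Here $m$ is arbitrary, and $X_i$ is the average of $m$ independent rewards.

2) *Quasi-periodic.* The reward of path $i$ at time $t$ is $f_i(\omega_it,\xi(t))$. The $\xi(t)$ are independent and identically distributed (i.i.d.), and $f_i$ is continuous with period 1 in its first argument. The numbers $1,\omega_1,\dots,\omega_n$ are rationally independent. Here $m=1$ and $X_i=f_i(U_i,\xi_i)$, with $U_i$ uniform on $[0,1]$ and independent of $\xi_i$.

The $X_i$ are taken to be independent. A path is *optimal* if it maximizes $\mu_i=EX_i$.

**Definition 1:** Let $F(S)=E\max_{i\in S}X_i$. The *greedy path* starts at the root and moves from each $z$ to the child with the larger value of $F(S(\cdot))$. It is defined when no tie is met.

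## III. CONVERGENCE THEOREM

Let $\mathcal F_s$ denote the history before the choice at time $s$.

**Lemma 1:** Suppose that $D_z$ is bounded and that there are an integer $b$ and a constant $c>0$ such that, almost surely, for all large multiples $s$ of $b$,
$$E\Big[\sum_{t=s}^{s+b-1}I_z(t)D_z(t)\,\Big|\,\mathcal F_s\Big]\ge c.\tag{3}$$
Then $p_z(t)\to q_{\max}$ almost surely.

*Proof:* Let $Z_j$ be the sum in (3) for $s=jb$. The martingale $\sum_j\lambda(jb)(Z_j-E[Z_j|\mathcal F_{jb}])$ is bounded in $L^2$ and so converges. By monotonicity, $\sum_t|\lambda(t)-\lambda(b\lfloor t/b\rfloor)|<\infty$ and $\sum_j\lambda(jb)=\infty$. Hence the partial sums $W(t)$ of the proposed steps in (2) satisfy
$$W(t)\to\infty,\qquad \lim_{s\to\infty}\inf_{t\ge s}\{W(t)-W(s)\}=0.$$

Fix $\varepsilon>0$. Eventually all steps are smaller than $\varepsilon$. From then on, only negative steps can be cancelled while $p_z<q_{\max}-\varepsilon$, so the increments of $p_z$ there are at least those of $W$. Thus $p_z\ge q_{\max}-\varepsilon$ infinitely often, and $p_z\ge q_{\max}-3\varepsilon$ eventually. Q.E.D.

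**Theorem 1:** In a stationary or quasi-periodic environment whose greedy path is defined, the hierarchy converges almost surely to the greedy path.

*Proof:* By symmetry, it suffices to verify (3) when $d=F(S(z1))-F(S(z2))>0$. Fix $\varepsilon>0$. Every path always has probability at least $q_{\min}^N$. Choose $\ell$ so that $\ell$ independent draws from any such distribution contain every path at least $m$ times with probability at least $1-\varepsilon$.

On a block of length $b$ starting at $s$, couple the algorithm with a *frozen* system that draws paths independently from the distribution at time $s$. The two agree throughout the block with conditional probability at least $1-Nb^2\lambda(s)$.

In the frozen system, let $h$ be the list of the last $\ell$ choices at a time $t\ge s+\ell$. Its law does not depend on $t$. It determines $I_z(t)$ and is independent of the reward noise.

Suppose that $h$ contains every path at least $m$ times. In the stationary case, $E[D_z(t)|h]=d$. In the quasi-periodic case,
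$$E[D_z(t)|h]=\Phi\big(\omega_1(t-a_1),\dots,\omega_n(t-a_n)\big),$$
where the ages $a_i$ of the stored rewards are determined by $h$, and $\Phi$ is continuous on the torus with integral $d$. By Weyl's equidistribution theorem, which is uniform in the starting point, the average over the last $b-\ell$ times of the block is within $\varepsilon$ of $d$ when $b$ is large.

The left side of (3) is therefore at least
$$(b-\ell)(q_{\min}^Nd-3\varepsilon)-\ell-2Nb^3\lambda(s).$$
Take $\varepsilon$ small, then $b$ large, and use $\lambda(s)\to0$. Q.E.D.

**Remark 1:** Let $N=2$ and $m=1$, with Bernoulli rewards of means $0.6,\,0,\,0.5,\,0.4$ from left to right. The two subtrees have $F=0.6$ and $F=0.7$, so the hierarchy converges to the third path. This environment satisfies the hypothesis of [1, Theorem 1], which is therefore false as stated.

## IV. THE LIMIT PATH IN A RANDOM ENVIRONMENT

### A. The Model

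Draw the $\mu_i$ independently and uniformly from $[\bar\mu-w,\bar\mu]$, and then hold them fixed. Let
$$X_i=\mu_i-\sigma\eta_i,\qquad 0<\sigma\le w,\tag{4}$$
where the $\eta_i$ are independent copies of a variable $\eta$, independent of the means. We assume that, for some $K\ge1$,
$$E\eta=0,\qquad Ee^{|\eta|}\le K,\qquad \eta\text{ has a density bounded by }K.\tag{5}$$
The main parameter is
$$\rho=n\sigma/w,$$
the expected number of paths with mean within $\sigma$ of $\bar\mu$.

Let $\mu^*$ be the largest mean and $\mu^g$ the mean of the greedy path. Let $R$ be the rank of the greedy path, so that $R=1$ means that it is optimal. In this section and the Appendix, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. The constant $\rho_*\ge25$ is sufficiently large in terms of $K$.

### B. Random Halving

Put $L=w/\sigma\ge1$ and $x_i=(\bar\mu-\mu_i)/\sigma$. These points are uniform on $[0,L]$, and smaller points are better. For a finite set $S$ of points, define
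$$\Gamma(S)=E\min_{x\in S}(x+\eta_x),\qquad \nu_S(y)=|S\cap[0,y]|,$$
where the expectation is over the noise only. The greedy path enters the subtree with smaller $\Gamma$. Ties have probability zero, since translating one of two disjoint sets translates its value of $\Gamma$.

We may draw the set $S_N$ of all points first and then place the points in uniformly random order. The greedy path gives sets $S_N\supset\dots\supset S_0=\{x^g\}$ with $|S_k|=2^k$. Each decision depends only on the two halves as sets. Hence, given the past, $S_k$ is split uniformly at random into equal halves, and the half with smaller $\Gamma$ is kept. Write $\rho_k=2^k/L$, so that $\rho_N=\rho$.

**Definition 2:** Let $S\subset[0,L]$ and $r=|S|/L$. The set $S$ is *regular* if
$$\tfrac23rx\le\nu_S(x)\le\tfrac32rx\qquad(r^{-3/4}\le x\le L).$$
A split of $S$ is *even* if each half $A$ satisfies $|2\nu_A(x)-\nu_S(x)|\le r^{-1/16}\nu_S(x)$ on the same range.

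The next two lemmas are proved in the Appendix. The first is the key step.

**Lemma 2:** Let $S$ be regular and of even size, with $r\ge\rho_*$ and no ties. A uniform split is even with probability at least $1-Cr^{-2}$. Moreover, for every $\theta\in S$,
$$\big|\Pr(\theta\text{ is in the kept half})-\tfrac12\big|\le Cr^{-1/8}.$$

**Lemma 3:** Let $y\ge1$. If $\rho\ge\rho_*$, then $\Pr(x^g>y)\le C/y^2$. If $\rho<\rho_*$, then $\Pr(x^g-\min S_N>y)\le C/y^2$.

We also use a consequence of the exchangeability of uniform spacings:

(U) The distances from $\min S_N$ to the other $n-1$ points have the same joint law as the $n-1$ smallest points of $S_N$.

Finally, Jensen's inequality and (5) give, for every finite nonempty $A$,
$$-\log\Big(K\sum_{a\in A}e^{-a}\Big)\le\Gamma(A)\le\min A.\tag{6}$$

### C. Probability of Optimality and Expected Loss

**Theorem 2:** Under (4) and (5), the following hold for every depth $N$.

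1) $c\min\{1,1/\rho\}\le\Pr(R=1)\le C/\rho$, and $\Pr(R=1)\ge1-K\rho$.

2) $c/\rho\le\Pr(R=j)\le C/\rho$ for $1\le j\le c\rho$.

3) If $\rho\ge C$, then $c\sigma\le E(\mu^*-\mu^g)\le C\sigma$.

*Proof:* We begin with the upper bound in 1), for which we may assume $\rho\ge\rho_*$. Let $\theta=\min S_N$, and let $k_0$ satisfy $\rho_*\le\rho_{k_0}<2\rho_*$.

Let $\mathcal E_N$ be the event that $\nu_{S_N}(x)/(\rho x)\in[0.9,1.1]$ for all $\rho^{-3/4}\le x\le L$. Chernoff's bound on a geometric grid of ratio $1.01$, together with monotonicity in $x$, gives $\Pr(\mathcal E_N^c)\le C\rho^{-2}$.

For $k_0\le k<N$, let $\mathcal E_k$ be the event that $\mathcal E_N$ holds and the splits of $S_N,\dots,S_{k+1}$ are even. For large $\rho_*$, both products $\prod_{j>k}(1\pm\rho_j^{-1/16})$ lie in $[0.9,1.1]$. Thus $S_k$ is regular on $\mathcal E_k$.

Put $\alpha_k=\Pr(\mathcal E_k,\ \theta\in S_k)$. Lemma 2 gives $\alpha_{k-1}\le(\frac12+C\rho_k^{-1/8})\alpha_k$ for $k>k_0$. The errors form a geometric series, so
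$$\alpha_k\le C2^{k-N}=C\rho_k/\rho.$$
Decomposing according to the first split that is not even, we obtain
$$\Pr(R=1)\le\Pr(\mathcal E_N^c)+\sum_{k=k_0+1}^NC\rho_k^{-2}\alpha_k+\alpha_{k_0}\le C/\rho.$$

Next, $\Pr(R=j)$ is nonincreasing in $j$. To see this, take a placement with $R=j>1$ and exchange the points of ranks $j$ and $j-1$. This does not increase $\Gamma$ for any subtree on the greedy path, and does not decrease it for any sibling of such a subtree. The exchange therefore maps placements with $R=j$ injectively to placements with $R=j-1$.

By Lemma 3, there is a constant $y$ such that the distance considered there is at most $y$ with probability at least $3/4$. The expected number of points within that distance is at most $1+\rho y$, by (U) when $\rho<\rho_*$. Markov's inequality now gives a constant $C_1$ with
$$\Pr\big(R\le C_1\max\{1,\rho\}\big)\ge\tfrac12.\tag{7}$$
Monotonicity yields the first lower bound in 1). For $\rho\ge1$, it also yields
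$$\tfrac12\le jC/\rho+C_1\rho\Pr(R=j),$$
which proves 2).

If $K\sum_{x\in S_N\setminus\{\theta\}}e^{\theta-x}<1$, then (6) shows that a half without $\theta$ is never kept. By (U), the sum has expectation at most $n/L=\rho$. Hence $\Pr(R=1)\ge1-K\rho$.

The upper bound in 3) follows by integrating Lemma 3. For the lower bound, $x^g\le\varepsilon$ implies $R\le\nu_{S_N}(\varepsilon)$. Therefore
$$\Pr(x^g\le\varepsilon)\le\Pr(R\le\sqrt\varepsilon\,\rho)+\Pr(\nu_{S_N}(\varepsilon)>\sqrt\varepsilon\,\rho)\le C\sqrt\varepsilon,$$
and so $Ex^g\ge c$. Since $E\theta=L/(n+1)<1/\rho$ and $\mu^*-\mu^g=\sigma(x^g-\theta)$, the claim follows. Q.E.D.

**Remark 2:** A blind guess is optimal with probability $1/n$. At any depth, unlimited learning improves this by a factor of at most $Cw/\sigma$.

There is also a simpler procedure with smaller loss. For fixed bounded noise, sample every path once and keep the one with the largest reward. That reward tends to the top of its support as $n\to\infty$, which forces the mean of the selected path to tend to $\bar\mu$. Thus the expected loss of one sweep tends to zero, while that of the hierarchy does not.

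### D. Longer Memory and the Environment of Baba and Mogami

**Corollary 1:** Let the environment be stationary, with means drawn as above and rewards $\mu_i-\sigma_0\eta$, where $0<\sigma_0\le w$. Suppose that $\eta$ has mean zero, $|\eta|\le1$, and density at most $K_0$. With memory $m$, the hierarchy converges to the optimal path with probability of order
$$\min\Big\{1,\frac{w\sqrt m}{n\sigma_0}\Big\},$$
with constants depending only on $K_0$. This probability tends to 1 if $m/(n\sigma_0/w)^2\to\infty$, and to 0 if $m/(n\sigma_0/w)^2\to0$.

*Proof:* Equation (4) holds with $\sigma=\sigma_0/\sqrt m$ and noise $m^{-1/2}(\eta_1+\dots+\eta_m)$. A linear combination, with coefficient vector of unit length, of independent variables with densities at most $K_0$ has density at most $\sqrt2K_0$ [11]. By Hoeffding's lemma [12], the exponential moment in (5) is at most $2\sqrt e$. Thus $K$ does not depend on $m$, and Theorems 1 and 2 apply. Q.E.D.

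**Remark 3:** In the experiment of [1], all but two paths have reward
$$a_i+0.1\sin(c_i\pi t+0.5)+0.03\,\xi,$$
with $a_i$, $c_i$ and $\xi$ uniform on intervals. The other two paths are set by hand. The optimal one always earns at least $0.815$, and no other path ever earns more than $0.795$. The greedy path is then optimal, so the experiment could not expose the bias.

If all paths are drawn by the displayed rule, the environment is almost surely quasi-periodic and satisfies (4) and (5). With decreasing step sizes, the path of best time-averaged reward is then found with probability $\Theta(2^{-N})$. The same is true without the sinusoid, in which case the hypothesis of [1, Theorem 1] holds almost surely.

## V. AN EXACT LAW IN THE P-MODEL

Bernoulli rewards are not covered by (4), but uniform means make this case exactly solvable.

**Theorem 3:** Let $m=1$, and let the rewards be Bernoulli with means drawn independently and uniformly from $[0,1]$. Then
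$$-\log(1-\mu^g)\ \overset{d}{=}\ \frac{G_n}{n}\prod_{k=0}^{N-1}\big(1+|2B_k-1|\big),\tag{8}$$
where $G_n\sim\mathrm{Gamma}(n,1)$ and $B_k\sim\mathrm{Beta}(2^k,2^k)$ are independent. As $N\to\infty$, this converges in law to the infinite product, which is almost surely finite. For every $N$,
$$E(1-\mu^g)>e^{-5},\qquad\text{whereas}\qquad E(1-\mu^*)=\frac1{n+1}.$$

*Proof:* The variables $Y_i=-\log(1-\mu_i)$ are independent standard exponentials, and $F(S)=1-\exp(-\sum_{i\in S}Y_i)$. The greedy path therefore enters the half with the larger sum.

By the standard beta–gamma independence, the total sum and the fractions sent to the left at the internal nodes are independent. At a node with $2^{k+1}$ paths, the fraction is $\mathrm{Beta}(2^k,2^k)$. The larger fraction is $(1+|2B_k-1|)/2$, which proves (8).

With $a=2^k$, direct integration gives
$$E|2B_k-1|=\binom{2a}{a}4^{-a}\le(\pi a)^{-1/2}.$$
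These numbers are summable and $G_n/n\to1$ in probability, so (8) converges in law. In the expectation of the infinite product, the factors with $k\le10$ multiply to less than $4.78$. The others multiply to at most $\exp\sum_{k\ge11}(\pi2^k)^{-1/2}<1.044$. The expectation of (8) is thus less than 5, and Jensen's inequality gives the bound on $E(1-\mu^g)$. The last formula is the mean of the minimum of $n$ uniform variables. Q.E.D.

## VI. OTHER BACKUP RULES

Can another function replace the maximum in (1)? The first part of the next theorem shows that no fixed function of the stored averages suffices. It is in the spirit of the nonexistence of unbiased estimators of the larger of two normal means [13], although here only the sign of the expectation has to be right.

The second part uses the action probabilities as well. Averaging under the current policy is a standard alternative to the maximum in tree search [14]. We rescale the probabilities to remove the effect of $q_{\min}$.

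**Theorem 4:**

1) Let $N=2$, fix $m$, and replace $D_z$ at the root by any fixed bounded function $D(u_1,\dots,u_4)$. There is a nonempty open set of stationary Bernoulli environments in which, almost surely, the hierarchy does not converge to the optimal path.

2) For any $N$ and $m$, replace the maximum in (1) by
$$v_z=\kappa_zv_{z1}+(1-\kappa_z)v_{z2},\qquad \kappa_z=\frac{p_z-q_{\min}}{q_{\max}-q_{\min}},$$
with $v_i=u_i$ at the leaves. Let the reward of path $i$ at time $t$ be drawn independently of the past, with mean $\mu_i(t)$. Suppose, as in [1], that some path $i^*$ satisfies
$$\gamma=\inf_t\mu_{i^*}(t)-\sup_{t,\ i\ne i^*}\mu_i(t)>0.$$
Then the hierarchy converges almost surely to $i^*$.

*Proof:* 1) Let paths 1 and 2 lie below the first action. The function $\Psi(\mu)=ED(X_1,\dots,X_4)$ is a polynomial.

If $\Psi\equiv0$, the linear independence of the Bernstein polynomials shows that $D=0$ on $\{0,1/m,\dots,1\}^4$. The root probability is then eventually constant in $(q_{\min},q_{\max})$.

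Otherwise, the proof of Theorem 1 shows that the root converges to its first action where $\Psi>0$ and to its second where $\Psi<0$. Write $\Psi=(\mu_1-\mu_3)^kQ$ with $k\ge0$, where $Q$ is nonzero on a dense subset of the hyperplane $\mu_1=\mu_3$.

If $k$ is even, cross the hyperplane at an interior point with $Q\ne0$ and $\mu_1=\mu_3>\max\{\mu_2,\mu_4\}$. The optimal action changes, but the sign of $\Psi$ does not. If $k$ is odd, cross at an interior point with $Q\ne0$ where $\mu_2$ is strictly largest. The sign changes, but the optimal action does not. In either case, the root converges to the wrong action on an open set.

2) Use induction upward along $i^*$. Suppose that all automata below $z$ on this path converge to their optimal actions, and that $i^*\in S(z1)$. Then $v_{z1}$ gives $u_{i^*}$ a weight tending to 1, while $v_{z2}$ is a convex combination of the stored averages of other paths.

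Within a block of fixed length starting at $s$, the weights change by $O(\lambda(s))$. We may therefore freeze them together with the path distribution in the proof of Theorem 1. For each list $h$ containing every path at least $m$ times, this gives $E[D_z(t)|h]\ge\gamma-o(1)$, where the error is $\mathcal F_s$-measurable and tends to zero almost surely. Condition (3) follows as before, and Lemma 1 completes the induction. Q.E.D.

## VII. CONCLUSIONS

In stationary and quasi-periodic environments without ties, the binary hierarchy with maximum backups learns the greedy path for the expected maximum. Under (4) and (5), once $n\sigma/w$ is large, this path is spread over order $n\sigma/w$ of the best paths, and its expected loss stays of order $\sigma$. In the stationary case, removing the effect by averaging requires a memory quadratic in the number of paths. Changing the backup rule removes it with one stored reward per path.

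We have not treated constant step sizes or more than two actions per automaton. We also leave open whether $\rho\Pr(R=1)$ has a limit as the depth grows.

## APPENDIX

We use the following results.

- *Hoeffding* [12]. Let $V$ count how many of $s$ marked points fall in a given half of a uniform split. Then $\Pr(|2V-s|\ge\varepsilon s)\le2e^{-\varepsilon^2s/2}$. By his convex comparison with the binomial law, $E(V-s/2)^4\le3s^2/16$.
- *Erdős* [15]. A family of subsets of an $s$-element set with no chain of more than $k$ members has at most $k\binom{s}{\lfloor s/2\rfloor}$ members.

**Lemma A1:** Let $r\ge\rho_*$, and let $A\subset[0,L]$ satisfy
$$rx/4-4r^{1/4}\le\nu_A(x)\le rx+4r^{1/4}\qquad(0\le x\le L).\tag{A.1}$$
Put $\varphi(x)=\Gamma(A\cup\{x\})$, where the added point has its own independent noise. Then $|\varphi(y)-\varphi(x)|\le C/r$ for all $x,y\in[0,L]$. If $x\le r^{-3/4}$ and $y\ge L/2$, then $\varphi(y)-\varphi(x)\ge c/r$.

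*Proof:* Let $T$ be the distribution function of $\eta$, and define
$$M=\min_{a\in A}(a+\eta_a),\qquad H(u)=\int_0^LT(u-x)\,dx.$$
Then $\varphi'(x)=ET(M-x)$ is nonnegative, nonincreasing and $K$-Lipschitz. Moreover,
$$\Delta:=\varphi(L)-\varphi(0)=EH(M).$$
Since $K,L\ge1$, every $K$-Lipschitz function $g:[0,L]\to[0,1]$ satisfies $g(0)^2\le2K\int_0^Lg$. Hence
$$T(u)^2\le2KH(u),\qquad\varphi'(0)^2\le2K\Delta.\tag{A.2}$$

Put $\Lambda(u)=\sum_{a\in A}T(u-a)=E\nu_A(u-\eta)$. Because $H(u)=E\min\{(u-\eta)_+,L\}$, inequality (A.1) gives
$$rH(u)/4-4r^{1/4}T(u)\le\Lambda(u)\le rH(u)+4r^{1/4}T(u).$$
For $0<t<rL$, choose $u$ with $rH(u)=t$. By (A.2), $4r^{1/4}T(u)\le\sqrt t/4$ when $\rho_*$ is large. Also $1-\Lambda(u)\le\Pr(M>u)\le e^{-\Lambda(u)}$. It follows that
$$\Pr(rH(M)>t)\le e^{-(t-\sqrt t)/4},\qquad\Pr(rH(M)\ge1/4)\ge5/8.$$
Thus $c/r\le\Delta\le C/r$, which proves the first claim.

For the second, concavity gives $\varphi(y)-\varphi(0)\ge\Delta/2$, while (A.2) gives $\varphi(x)-\varphi(0)\le r^{-3/4}\sqrt{2K\Delta}\le Cr^{-5/4}$. Q.E.D.

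*Proof of Lemma 2:* On the range in Definition 2, $\nu_S(x)$ takes integer values $s\ge\frac23r^{1/4}$, and each value corresponds to one initial segment of $S$. Summing $2\exp(-r^{-1/8}s/2)$ over these values proves the first claim.

Generate the split by choosing a uniform perfect matching of $S$ and tossing a fair coin for each pair to decide which member goes to the half $A$. The other member goes to $B$.

Call a point *low* if it is at most $r^{-3/4}$, and *high* if it exceeds $L/2$. By regularity, there are between $\frac23r^{1/4}$ and $\frac32r^{1/4}$ low points, and at least $|S|/4$ high points. Call a pair *useful* if it joins a low point to a high point and does not contain $\theta$.

Reveal the partner of $\theta$, and then the partners of the unmatched low points one at a time. There are at least $r^{1/4}/4$ such further steps. Each produces a useful pair with conditional probability at least $1/5$, since $|S|\ge r$. By Chernoff's bound, the number $s$ of useful pairs is at least $r^{1/4}/40$, except with probability $Cr^{-2}$.

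Fix such a matching, and fix all coins except those of the useful pairs and of the pair containing $\theta$. The remaining coins describe a cube of splits. Cubes that contain no even split have total probability at most $Cr^{-2}$, so we may suppose that this cube contains one.

A half of that even split has counting function between $rx/4-r^{1/4}$ and $rx+r^{1/4}$ on $[0,L]$. Changing the remaining coins and deleting one point alters this function by at most $s+2\le3r^{1/4}$. Thus every half in the cube, with any one point deleted, satisfies (A.1).

Let $J=\Gamma(A)-\Gamma(B)$, evaluated with $\theta\in A$, as a function of the useful coins. By Lemma A1, moving the low point of a useful pair into $A$, in exchange for its high partner, decreases $J$ by at least $c/r$. Identify an outcome with the set of useful pairs whose low point is in $A$. The outcomes with $|J|\le C/r$ then contain only chains of bounded length. By Erdős's theorem, their probability is at most $C/\sqrt s\le Cr^{-1/8}$.

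By Lemma A1 again, changing the coin of $\theta$ changes $\Gamma(A)-\Gamma(B)$ by at most $C/r$. For every other outcome, therefore, the label of the kept half does not depend on this coin. The point $\theta$ is then kept for exactly one of its two values. Q.E.D.

**Lemma A2:** If $x\le L$ and $\rho_kx\ge25$, then $\|\nu_{S_k}(x)-\rho_kx\|_4\le5\sqrt{\rho_kx}$.

*Proof:* Let $e_k$ denote this norm and put $a=\rho_kx$. For $k=N$, the count is binomial and $e_N^4\le3a^2+a$. We proceed by downward induction.

The quantity $|\nu_{S_{k-1}}(x)-\nu_{S_k}(x)/2|$ is the same whichever half is kept. Its conditional fourth moment is thus at most $3\nu_{S_k}(x)^2/16$. If $e_k\le5\sqrt a\le a$, then
$$e_{k-1}\le\tfrac12e_k+\tfrac23\sqrt{a+e_k}\le\big(\tfrac52+\tfrac23\sqrt2\big)\sqrt a<5\sqrt{a/2}.$$
Q.E.D.

*Proof of Lemma 3:* If $\rho\ge\rho_*$, let $S=S_{k_0}$, where $\rho_*\le\rho_{k_0}<2\rho_*$. Otherwise, let $S$ be $S_N$ translated so that its minimum is zero. Translation does not affect the halving. By Lemma A2 in the first case and (U) in the second,
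$$E\nu_S(x)^2\le Cx^2,\qquad\Pr(\nu_S(x)=0)\le C/x^2\qquad(x\ge1).\tag{A.3}$$
For $x>L$, these bounds follow from $|S|\le2\rho_*L$. It suffices to show that, for large $y$, halving $S$ ends at a point at most $2y$ with probability at least $1-C/y^2$.

Put $j=\lfloor\sqrt y\rfloor$ and consider three events:

1) $\min S\le y$.

2) $\sum_{a\in S}\min\{1,e^{3y-a}\}\le y^3$.

3) After $j$ halvings, or at the end if that comes sooner, at most one point of $[0,3y]$ remains.

Each fails with probability at most $C/y^2$. For 1), this is (A.3). The sum in 2) has expectation $\int_0^\infty e^{-t}E\nu_S(3y+t)\,dt\le Cy$, so Markov's inequality applies. For 3), two given points fall in the same half with conditional probability at most $1/2$ at each step. The failure probability is thus at most $2^{-j}E\nu_S(3y)^2\le C/y^2$.

Suppose that all three events hold, and put $\beta=\log(Ky^3)$. For large $y$, we have $\beta<y$ and $j\beta\le y$. By 2) and (6), every nonempty $A\subset S$ satisfies
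$$\Gamma(A)\ge\min\{\min A,\,3y\}-\beta.\tag{A.4}$$
By (6), the value of $\Gamma$ for the kept half is at most the current minimum. Hence, as long as that minimum is at most $2y$, one halving raises it by at most $\beta$. After $j$ halvings, it is at most $y+j\beta\le2y$.

By 3), all other remaining points exceed $3y$. By (A.4), any later half without the minimum has $\Gamma\ge3y-\beta>2y$ and is discarded. The halving therefore ends at this minimum. Q.E.D.
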